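# How to Choose with Few States: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual without a prior chooses repeatedly between two actions using a small automaton. Schlag (2001) selects "win-stay, lose-shift" among the two state linear reinforcement rules, by dominance for discount factors $\delta\le 7/9$ and by a maxmin criterion for larger ones. We derive both selections from one elementary inequality. The maxmin claim turns out to be true exactly when $\delta\le\sqrt3/2$. We also replace the case analysis behind his selection among four state rules by a convexity argument.

*Keywords:* reinforcement, two-armed bandit, finite memory, maxmin.

*JEL classification:* D81, D83.

## 1 Introduction

Simple learning rules abound, so one would like a principle for choosing among them. Schlag (2001) proposes two criteria that need no prior. A rule *ex-ante dominates* another if it does at least as well in every decision. It *outperforms* another *for fixed differences* if its worst case is at least as good for each size of the gap between the two expected payoffs. He applies these criteria to automata whose transitions are linear in payoffs.

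No result in that paper is labelled a theorem. We take the main one to be Proposition 2, which offers a selection among all two state rules for every discount factor. The selected rule is a randomized version of the win-stay, lose-shift rule of Robbins (1952). The only proof we know is the original. It reduces the problem to three families of rules, evaluates each family and compares the results.

Our proof treats all rules at once. Both criteria reduce to a condition in which the decision no longer appears, and one inequality between the parameters of the rule verifies it. We obtain the dominance claim and all the formulas of the proposition. The claim about fixed differences cannot be proved as stated, because **it is false for $\sqrt3/2<\delta\le1$**. We prove it for all other discount factors, and we show that above $\sqrt3/2$ no rule has the asserted property.

We also treat the two other principal results, which concern a patient individual. The proof of Proposition 7, on four states, occupies the appendix of the original paper. Here it follows from the convexity of one function. The starting point is to write long run odds as a product of likelihood ratios, an idea of Hellman and Cover (1970) and Cover and Hellman (1970). For Proposition 10, on infinitely many states, we keep Schlag's drift argument and only shorten it.

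Sections two to four recall the model, the criteria and the rules, all of which are Schlag's. Section five deals with two and four states, Section six with infinitely many, and Section seven concludes. No result of the original paper is used.

## 2 The Setting

In each round the individual picks action 1 or 2 and observes only the payoff received. A *decision* specifies for each action $i$ a payoff distribution on $(0,1)$, with mean $\pi_i$. Draws are independent of the past. Every pair $(\pi_1,\pi_2)\in(0,1)^2$ is possible. Write $D=\pi_1-\pi_2$.

Let $z_1^{(n)}$ be the ex-ante probability of action 1 in round $n$. The expected payoff in that round is
$$E\pi(n)=\tfrac12(\pi_1+\pi_2)+D\big(z_1^{(n)}-\tfrac12\big).$$
For $0\le\delta<1$ let $E\pi^\delta(n)=(1-\delta)\sum_{j\ge n}\delta^{j-n}E\pi(j)$, and let $E\pi^1(n)=\lim_j E\pi(j)$. The *gain* over choosing at random is
$$G=E\pi^\delta(1)-\tfrac12(\pi_1+\pi_2).$$

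## 3 Selection

A rule $f$ *ex-ante dominates* $g$ if in every decision the sequences $(E\pi_f^\delta(n))_n$ and $(E\pi_g^\delta(n))_n$ either coincide or first differ in favor of $f$. A rule is *ex-ante undominated* if it dominates every rule that dominates it.

For $0<\rho<1/2$ put
$$d^1(\rho)=\inf\{G:\ |D|=2\rho\}.$$
Then $f$ *outperforms $g$ for fixed differences* if $d_f^1(\rho)\ge d_g^1(\rho)$ for all $\rho$. This is the round one version of the criterion, which is the one used in Schlag's Propositions 2 and 7.

## 4 Linear Reinforcement

A *linear reinforcement rule* has states $s_i$ arranged on a line, with integer indices placed symmetrically about zero. It starts in $s_0$ if there is such a state, and otherwise in $s_1$ or $s_{-1}$ with equal probability. In $s_i$ it plays action 1 with probability $\tau_i$, where $\tau_i$ is nondecreasing in $i$ and $\tau_{-i}=1-\tau_i$.

Moves go to adjacent states and are governed by parameters $\alpha_i,\gamma_i\in[0,1]$. Suppose payoff $w$ is received in $s_i$.

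- After action 1 the rule moves up with probability $\alpha_iw$ and down with probability $\gamma_i(1-w)$.
- After action 2 it moves down with probability $\alpha_{-i}w$ and up with probability $\gamma_{-i}(1-w)$.

Otherwise, or if the target state does not exist, it stays. With $a_i=\tau_i\gamma_i$ and $b_i=\tau_i\alpha_i$, the state is a Markov chain whose probabilities of moving up and down from $s_i$ are
$$u_i=b_i\pi_1+a_{-i}(1-\pi_2),\qquad v_i=b_{-i}\pi_2+a_i(1-\pi_1).\tag{1}$$
These rules treat the actions symmetrically, and all of them earn the same when $D=0$. When comparing payoffs we therefore assume $D>0$.

## 5 Bounded Complexity

### 5.1 Two states

The states are $s_{-1}$ and $s_1$. Let $f^*$ be the rule with $\tau_1=\gamma_1=1$, for which $\alpha_{-1}$ is irrelevant. It repeats its last action with probability equal to the last payoff.

**Proposition 1** *The rule $f^*$ has*
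$$z_1^{(n)}=\frac12+\frac D2\cdot\frac{1-(\pi_1+\pi_2-1)^{n-1}}{2-\pi_1-\pi_2},\qquad G=\frac{\delta D^2/2}{1+\delta(1-\pi_1-\pi_2)},$$
*and $d^1(\rho)=2\delta\rho^2/(1+\delta(1-2\rho))$, so that $d^{1\prime\prime}(0)=4\delta/(1+\delta)$.*

*(i) If $\delta\le7/9$ then $f^*$ ex-ante dominates every two state linear reinforcement rule.*

*(ii) If $\delta\le\sqrt3/2$ then $f^*$ outperforms every such rule for fixed differences.*

**Proof.** For any two state rule put
$$a=a_1,\quad b=b_{-1},\quad c=2\tau_1-1,\quad k=c(a+b),\quad t=2-\pi_1-\pi_2 .$$
Then $a+b\le1$ and $0\le c\le1-2b$. By (1), $u_{-1}-v_1=(a+b)D$ and $\lambda:=u_{-1}+v_1=ta+(2-t)b$. The number $m_n=2z_1^{(n)}-1$ is $c$ times the expected index of the state, so
$$m_1=0,\qquad m_{n+1}=(1-\lambda)m_n+kD .$$
Taking discounted averages, or limits if $\delta=1$, gives
$$G=\frac{\delta D^2}{2}\cdot\frac{k}{1-\delta+\delta\lambda},\tag{2}$$
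where a fraction with numerator $k=0$ is read as zero. The rule $f^*$ has $k=1$ and $\lambda=t$. Its formulas follow, since $t$ ranges over $(2\rho,2-2\rho)$ when $D=2\rho$.

Now take any other rule, so that $k<1$. Let $x,y$ be the numbers $a,b$ in an order with $y\le b$. Then $k\le(1-2y)(x+y)$, that is,
$$k-x\le y(1-2x-2y).\tag{3}$$
Both parts will follow from
$$k(1-\delta+\delta r)\le1-\delta+\delta rx\qquad\text{for }0\le r\le2.\tag{4}$$
The two sides of (4) are affine in $r$. At $r=0$ the inequality holds, strictly if $\delta<1$. So it suffices to check $r=2$, where it reads
$$k-x\le\frac{1-\delta}{1+\delta}\,(1-x).\tag{5}$$

(i) Take $(x,y)=(a,b)$. By (3),
$$k-x\le y(1-2y)(1-x)\le\tfrac18(1-x),$$
which gives (5) for $\delta\le7/9$. Hence (4) holds strictly at $r=t<2$. Since $\lambda\ge tx$, (2) shows that $f^*$ has the strictly larger gain when $\delta>0$. When $\delta=0$ the rules tie in round one, and $f^*$ is strictly better in round two because $m_2=kD$.

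(ii) Take $x=\max\{a,b\}$ and $y=\min\{a,b\}$. Then
$$(1-4y)(1-x)-(1-2x-2y)(1-y)=(x-y)(1+2y)\ge0 .$$
So (3) and the inequality of arithmetic and geometric means yield
$$k-x\le\frac{y(1-4y)}{1-y}(1-x)=\Big(7-4(1-y)-\frac3{1-y}\Big)(1-x)\le(7-4\sqrt3)(1-x).\tag{6}$$
As $7-4\sqrt3=(2-\sqrt3)/(2+\sqrt3)$, this gives (5) for $\delta\le\sqrt3/2$. Given $D=2\rho$, either of $t$ and $2-t$ can be arbitrarily close to $r=2-2\rho$, so $\sup\lambda\ge rx$. By (2) and (4),
$$d^1(\rho)\le\frac{2\delta\rho^2k}{1-\delta+\delta rx}\le\frac{2\delta\rho^2}{1-\delta+\delta r}=d^1_{f^*}(\rho).\qquad\blacksquare$$

**Remark 1** The last step of (ii) works whenever (5) holds. By (3), this is so for every $\delta\le1$ if $y=0$ or $x+y\ge1/2$. In particular, for every discount factor $f^*$ outperforms all rules with $\gamma_1,\alpha_{-1}\in\{0,1\}$.

These are the rules examined in the original proof, which discards the others because $G$ is monotone in $\gamma_1$ and in $\alpha_{-1}$. However, the direction of monotonicity depends on the decision, so a discarded rule can have a better worst case.

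For example, let $\delta=1$, $\tau_1=9/10$, $\gamma_1=1/9$ and $\alpha_{-1}=1$. Then $k=4/25$ and $\lambda=1/5$ in every decision. By (2), $d^1(1/4)=1/10$, whereas $d^1_{f^*}(1/4)=1/12$. The next result shows that the range in (ii) is exact.

**Proposition 2** *If $\sqrt3/2<\delta\le1$ then no two state linear reinforcement rule outperforms all others for fixed differences.*

**Proof.** Take $\tau_1=\sqrt3/2$, $\gamma_1=(1-\tau_1)/\tau_1$ and $\alpha_{-1}=1$. Then $x=y=1-\sqrt3/2$ and $\lambda=2x$, and equality holds throughout (3) and (6). So (5) fails, which means
$$\frac{k}{1-\delta+2\delta x}>\frac1{1+\delta}.$$
The two sides are the limits of $d^1(\rho)/(2\delta\rho^2)$ as $\rho\to0$ for this rule and for $f^*$. Thus $f^*$ does not outperform all rules.

Suppose some rule $g$ does. At $t=1$ we have $\lambda=a+b\le1$, so (2) gives $d_g^1(\rho)\le2\delta\rho^2c$. Comparison with $f^*$ as $\rho\to1/2$ forces $c=1$ and hence $b=0$. By Remark 1, $f^*$ outperforms $g$ and therefore all rules, a contradiction. ■

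### 5.2 Four states

The states are now $s_{\pm1}$ and $s_{\pm2}$. As in Schlag's Proposition 7, we set $\delta=1$ and $\tau_2=1$, and we evaluate $z_1^{(\infty)}=\lim_nz_1^{(n)}$ in the limit $\gamma_2\downarrow0$ with the other parameters fixed.

Rules with the same limit in every decision are identified. Uniqueness can only be meant in this sense, since scaling $\alpha_{\pm1},\gamma_{\pm1}$ by a common positive factor leaves the limit unchanged.

**Proposition 3** *The rule $f^{**}$ with $\tau_1=1/2$, $\alpha_{-1}=\alpha_1=1$ and $\{\gamma_{-1},\gamma_1\}=\{0,1\}$ is ex-ante undominated and outperforms all these four state rules for fixed differences. No other rule has both properties. It satisfies*
$$\frac{z_1^{(\infty)}}{1-z_1^{(\infty)}}=\frac{\pi_1(1-\pi_2)(1+D)}{\pi_2(1-\pi_1)(1-D)},\qquad d^1(\rho)=2\rho^2\,\frac{3+4\rho^2}{1+12\rho^2},\qquad d^{1\prime\prime}(0)=12 .$$

**Proof.** Fix $D=2\rho$. The decision is then described by $\sigma=\pi_1+\pi_2-1\in(D-1,1-D)$. On this interval
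$$\varphi(\sigma)=\log\frac{1+D+\sigma}{1-D+\sigma}$$
satisfies $\varphi'<0<\varphi''$.

Suppose first that $u_{-1},u_1>0$, a condition that does not depend on the decision. For $i\in\{-2,-1,1\}$, (1) gives
$$\log\frac{u_i}{v_{-i}}=\varphi(e_i\sigma),\qquad e_i=\frac{b_i-a_{-i}}{b_i+a_{-i}}\in[-1,1],$$
and $e_{-2}=-1$ because $\tau_{-2}=0$. The chain is irreducible and aperiodic. Its stationary distribution $\mu$ balances the flows between adjacent states, so
$$\frac{\mu_2}{\mu_{-2}}=\frac{u_{-2}u_{-1}u_1}{v_2v_1v_{-1}} .$$
Also $\mu_1/\mu_2=v_2/u_1$ and $\mu_{-1}/\mu_{-2}=u_{-2}/v_{-1}$ vanish with $\gamma_2$. The limiting log odds of action 1 are therefore
$$L(\sigma)=\varphi(-\sigma)+\varphi(e_{-1}\sigma)+\varphi(e_1\sigma),$$
and the gain is $G=\rho\tanh(L/2)$, which increases with $L$.

The rule $f^{**}$ has $\{e_{-1},e_1\}=\{0,1\}$. By convexity,
$$L^{**}(\sigma)=\varphi(-\sigma)+\varphi(0)+\varphi(\sigma)\ge3\varphi(0)=L(0).$$
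So the worst case of $f^{**}$ is $\sigma=0$, where all these rules tie. This proves that $f^{**}$ outperforms them, and it gives the stated formulas.

The remaining rules have strictly smaller $d^1$. If $u_{-1}=0$ the chain never crosses the middle, and $G=0$ in the limit. If $u_1=0$ only two states are used, and (2) gives $G\le2\rho^2<d^1_{f^{**}}(\rho)$ at $\sigma=0$.

Finally, let $g$ have the same $d^1$ as $f^{**}$. Its $L$ is minimal at zero, so $0=L'(0)=\varphi'(0)(e_{-1}+e_1-1)$. Thus $e_{-1}$ and $e_1$ sum to one and lie in $[0,1]$. By convexity again,
$$\varphi(e_{-1}\sigma)+\varphi(e_1\sigma)\le\varphi(0)+\varphi(\sigma).$$
Hence $f^{**}$ dominates $g$, and $g$ can be undominated only if $L=L^{**}$ in every decision. Any rule that dominates $f^{**}$ is such a $g$, so $f^{**}$ is undominated. ■

Schlag states this result for "improving" rules. The term must be read ex ante here, since $s_2$ is sometimes left even when action 1 is better. In that sense $f^{**}$ qualifies, as $G\ge0$ and $E\pi^1(n)$ does not depend on $n$. The proof needs no such restriction on its competitors.

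## 6 Unbounded Complexity

Now let the line of states be infinite in both directions. A rule is *maximizing* if the probability with which it plays the better action tends to one almost surely. It is *improving* if, in every decision and from every reachable state, the expected payoff of the next round is at least that of the current one. It has *symmetric state switching* if $u_i-v_i$ always has the sign of $D$. The *Gradual Confidence Rule* has no state $s_0$ and has $\tau_i=\alpha_i=\gamma_i=1$ for $i>0$.

**Proposition 4** *(i) The Gradual Confidence Rule fails to be maximizing on every nonempty open set of payoffs.*

*(ii) Let $0<\tau_i<1$ for all $i$, and let $\tau_i\to1$ as $i\to\infty$. Every rule with symmetric state switching is maximizing, and none is improving. Among these rules, for given $(\tau_i)$, the drift $D(u_i-v_i)$ is largest in every state when $\alpha_{-i}=\gamma_{-i}=1$ and $\alpha_i=\gamma_i=(1-\tau_i)/\tau_i$ for $i\ge0$.*

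The last sentence is Schlag's claim about the expected state index, read as in his proof as a statement about one step from the current state.

**Proof.** (i) Choose sure payoffs $\pi_1>\pi_2$ in the open set, on the same side of $1/2$. While playing action $j$ the chain steps outward with probability $\pi_j$ and inward otherwise. If $\pi_2>1/2$ it escapes to $-\infty$ with positive probability. If $\pi_1<1/2$ it is positive recurrent, so it plays action 2 in a positive fraction of rounds.

(ii) Since $u_i=v_i$ whenever $\pi_1=\pi_2$, (1) gives $a_i=a_{-i}$ and $b_i=b_{-i}$. Therefore
$$u_i-v_i=(a_i+b_i)D,\qquad 0<u_i+v_i\le2(a_i+b_i).$$
The chain moves infinitely often, and for $D>0$ each move is upward with conditional probability at least $1/2+D/4$. Generating the moves from independent uniform variables bounds the position from below by a random walk with this upward probability. By the strong law of large numbers the index tends to $+\infty$, so the rule is maximizing.

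All states are reachable. For an improving rule the expected change in $\tau$ would be nonnegative for $D>0$ and nonpositive for $D<0$, hence zero for $D=0$. In that case $u_i=v_i>0$, so all increments of $\tau$ along the line would be equal. This is impossible for a bounded nonconstant sequence.

Lastly, $a_i=a_{-i}$ and $b_i=b_{-i}$ are at most $\min\{\tau_i,1-\tau_i\}$, and the stated parameters attain this bound. ■

## 7 Conclusion

Selection among two state rules comes down to inequality (3). It produces the constants $1/8$ and $7-4\sqrt3$, and equating these to $(1-\delta)/(1+\delta)$ gives the thresholds $7/9$ and $\sqrt3/2$. Beyond the second threshold, performance for fixed differences no longer selects a two state rule. With four states, all rules that use every state tie when $\pi_1+\pi_2=1$, and convexity settles both optimality and uniqueness.

Related work uses other criteria. Cover and Hellman (1970) optimize long run play with finite memory when the two payoff distributions are known up to their order. Börgers and Morales (2004) derive optimal automata with few states for a particular discounted bandit problem. Decisions with $\pi_1+\pi_2=1$ are a familiar test case in the study of minimax regret (e.g., Kobzar and Kohn, 2022).

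## References

[1] Börgers and Morales (2004), "Complexity Constraints in Two-Armed Bandit Problems: An Example," Mimeo, University College London and University of Málaga.

[2] Cover and Hellman (1970), "The Two-Armed-Bandit Problem with Time-Invariant Finite Memory," *IEEE Transactions on Information Theory* **16**, 185-195.

[3] Hellman and Cover (1970), "Learning with Finite Memory," *Annals of Mathematical Statistics* **41**, 765-782.

[4] Kobzar and Kohn (2022), "A PDE-Based Analysis of the Symmetric Two-Armed Bernoulli Bandit," arXiv:2202.05767.

[5] Robbins (1952), "Some Aspects of the Sequential Design of Experiments," *Bulletin of the American Mathematical Society* **58**, 527-535.

[6] Schlag (2001), "How to Choose: A Boundedly Rational Approach to Repeated Decision Making," Mimeo, European University Institute, preliminary version of May 2001.
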